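# CALIBRATED CONFIDENCE DOES NOT MAKE CAUTION SAFE: SHARP BOUNDS FOR ITERATIVE REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iterative predictor that acts when its confidence first reaches a threshold can make more wrong actions when that threshold is raised. The obvious diagnosis is that the confidence is miscalibrated. We ask how much of the effect survives when confidence is perfectly calibrated at each of $T$ rounds, and we answer exactly: the supremum of the rise in the wrong-action rate is $1-(T+1)2^{-T}$. More generally, the rises over $k$ disjoint threshold intervals sum to at most $\mathbb E\min\{k,N_T\}$, where $N_T$ counts the right-to-wrong steps in $T$ fair coin flips, and this is sharp for every $k$ and $T$. With eight calibrated rounds, moving the threshold from 0.8 to 0.9 can take the wrong-action rate from 6.1% to 57.0%. We also find the exact worst-case automation of fixed-sequence certification, which is of order $\beta^{1-1/T}$ at a small budget $\beta$ even when full automation is feasible. For repeated sampling against a calibrated verifier, the largest rise is $1-(12^{1/3}+o(1))(\ln T/T)^{2/3}$. One extra feature removes the effect: if confidence is calibrated given the running maximum of earlier confidences, the risk curve is monotone.

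## 1 INTRODUCTION

Debate, self-revision and verifier-guided sampling all produce a sequence of answers with a confidence attached to each. A standard way to deploy such a system is to act on the first answer whose confidence reaches a threshold, and to escalate if none does. Anonymous (2027) shows that the probability of acting wrongly need not decrease as the threshold increases, because a stricter rule can wait past a correct answer and act on a later wrong one. That paper allows any score, and its basic counterexample gives confidence 0.9 to an answer that is always wrong.

An operator's first response would be to recalibrate. Suppose this succeeds completely, so that at every round the answers given confidence $s$ are correct with probability exactly $s$. A stricter threshold then replaces an answer only by one from a more accurate class. *Can it still raise the risk, and by how much?*

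It is known that calibration at each fixed round need not hold at a stopping time (Balsubramani, 2026). That compares one rule with its nominal error, and leaves open whether the rules are at least correctly ordered. Reversing their order requires selection bias in two directions at once. The lenient rule must pick out the correct answers among the less confident ones, while the strict rule picks out the wrong answers among the more confident ones. Both effects must be produced within the same $T$ rounds.

**Contributions.** **(i) Sharp bound.** We determine the largest possible total rise over any number of threshold intervals, at every horizon (Theorem 1), and the largest rise up to a prescribed threshold at prescribed automation rates (Theorem 3). The extremal predictors flip coins backwards in time. **(ii) Cost.** We compute the exact worst-case automation of a fixed-sequence search under perfect calibration (Theorem 4). **(iii) Repeated sampling.** When the rounds are independent draws given the question, the worst case still tends to one. We find its rate and leading constant (Theorem 5). **(iv) Repair.** Conditioning on the running maximum, capped at the current score, is sufficient for monotone risk and, apart from exact ties, necessary (Theorem 6).

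## 2 STOPPING ON A CALIBRATED SCORE

We use the model of Anonymous (2027). At round $t\le T$ the predictor gives an answer and a score $S_t\in[0,1]$. Let $Z_t$ indicate that the answer is correct, and put $E_t=1-Z_t$. A *predictor* is a joint law of $(S_t,Z_t)_{t\le T}$.

**Policies.** For a threshold $\lambda\in(0,1)$ let $\tau(\lambda)=\min\{t:S_t\ge\lambda\}$, with $\min\emptyset=T+1$. The loss, the wrong-action risk and the automation rate are

$$L(\lambda)=\mathbf 1[\tau(\lambda)\le T,\ E_{\tau(\lambda)}=1],\qquad R(\lambda)=\mathbb E L(\lambda),\qquad A(\lambda)=\Pr(\tau(\lambda)\le T).$$

For $\lambda<\lambda'$ we call $R(\lambda')-R(\lambda)$ the *rise* over $[\lambda,\lambda')$. The running maximum of the score is $M_t=\max_{r\le t}S_r$, with $M_0=0$.

**Calibration.** Throughout, this word refers to the score as a probability, and never to the choice of a threshold from data.

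**Assumption 1** (Round-wise calibration). *For every $t\le T$, $\mathbb E[Z_t\mid S_t]=S_t$.*

Every exact regression $S_t=\Pr(Z_t=1\mid U_t)$ on round-$t$ features $U_t$ satisfies the assumption. It is therefore the property that per-round isotonic, nearest-neighbour or boosted estimates of correctness aim for. We assume nothing about dependence across rounds.

## 3 HOW FAR THE RISK CAN RISE

Without calibration, a single rise can equal 1 and the total upward variation of $R$ can equal $\lfloor T/2\rfloor$. One trajectory with increasing scores and alternating correctness attains both.

### 3.1 The bound: broken answers in fair coin flips

Label $t$ rounds right or wrong by independent fair coins. Let $N_t$ be the number of places where a right round is immediately followed by a wrong one, and put $\nu_t(k)=\mathbb E\min\{k,N_t\}$.

**Theorem 1** (Sharp bound on the rises). *Under Assumption 1, for all thresholds $\lambda_1<\lambda_1'\le\lambda_2<\dots\le\lambda_k<\lambda_k'$,*

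$$\sum_{i=1}^k\big(R(\lambda_i')-R(\lambda_i)\big)\ \le\ \nu_T(k)\ =\ 2^{-T}\sum_{j\ge1}\min\{k,j\}\binom{T+1}{2j+1}.\tag{1}$$

*In particular, one rise is at most $1-(T+1)2^{-T}$, and the total upward variation of $R$ is at most $(T-1)/4$.*

*For every $k$ and $T$, the supremum of the left side of (1) equals $\nu_T(k)$. This remains true if the task is binary, the score never decreases along any trajectory, and $A=1$ at all $2k$ thresholds.*

All proofs are in Appendices A and B. The upper bound uses a potential on the running maximum and must overcome two difficulties. Instances that have already stopped still count in the calibration of later rounds, so they can mask the errors of instances still running. Also, each threshold interval has its own accuracy level, and one potential must handle all of them together.

Table 1 shows that calibration gives real protection at two rounds and almost none at eight.

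**Table 1: Worst cases under perfect round-wise calibration.** Entries are suprema from Theorems 1 and 3, rounded to three decimals.

| | $T=2$ | $T=4$ | $T=8$ |
|---|---|---|---|
| One rise | 0.250 | 0.688 | 0.965 |
| One rise, ending at threshold 0.9 | 0.090 | 0.262 | 0.516 |
| Total upward variation | 0.250 | 0.750 | 1.750 |

### 3.2 The mechanism: flipping the coins backwards

Fix score levels $s_0<s_1<\dots<s_K$, target bits $b_1,\dots,b_K$, and a starting level $J_T$. The *backward chain* generates the rounds in the order $t=T,T-1,\dots,1$:

1. Set $S_t=s_{J_t}$ and draw $Z_t$ from a fresh coin with success probability $S_t$.
2. If $J_t\ge1$ and $E_t=b_{J_t}$, set $J_{t-1}=J_t-1$. Otherwise set $J_{t-1}=J_t$.

Each score is fixed before its coin is flipped, so Assumption 1 holds. The backward order only specifies a joint law, which can equally be generated forwards.

Read forwards, the score never decreases. If the chain leaves level $j$, the round at which it leaves is the *first* round with score at least $s_j$. The rule with threshold $s_j$ acts at exactly that round, so its loss is the target bit $b_j$. Alternating targets, with all levels close to $1/2$, give the lower bound in Theorem 1. Random targets show that at long horizons calibration leaves the loss path essentially unrestricted.

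**Corollary 2** (Every loss path is compatible with calibration). *Fix thresholds $\lambda_1<\dots<\lambda_K$ and any law $Q$ on $\{0,1\}^K$. Put $\kappa=\min\{\lambda_1,1-\lambda_K\}$. There is a round-wise calibrated predictor with $A(\lambda_K)=1$ for which the law of $(L(\lambda_1),\dots,L(\lambda_K))$ is within total variation distance $\Pr(\mathrm{Bin}(T,\kappa)<K)$ of $Q$.*

### 3.3 High thresholds

Deployed thresholds are usually well above $1/2$. For $p\in(0,1)$ define

$$h_T(p)=\sum_{j=0}^Tp^j(1-p)^{T-j}.$$

This is the probability that $T$ independent rounds of accuracy $p$ contain no right-to-wrong step.

**Theorem 3** (Sharp bound at given thresholds). *Under Assumption 1, for all thresholds $\lambda<p$,*

$$R(p)-R(\lambda)\le\big(1-h_T(p)\big)A(p)-(1-p)^T\big(A(\lambda)-A(p)\big),\tag{2}$$

$$R(p)\le(1-p^T)A(p).\tag{3}$$

*For any such thresholds and any prescribed rates $0\le A(p)\le A(\lambda)\le1$, one calibrated predictor attains (3) and comes arbitrarily close to equality in (2).*

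Large rises do not need nearly equal scores. Take the chain with levels $(0.7,0.8,0.9)$, targets $(0,1)$, $T=8$ and $J_T=2$. It always acts at both 0.8 and 0.9, and

$$R(0.8)=\frac{0.9^8-0.2^8}{7}\approx6.1\%,\qquad R(0.9)=1-0.9^8\approx57.0\%.$$

## 4 CONSEQUENCES FOR DEPLOYMENT

### 4.1 Certification: what the fixed sequence can lose

Fixed-sequence Learn-then-Test (Angelopoulos et al., 2025), as used by Anonymous (2027), lowers the threshold until it meets one that it cannot certify to have risk at most $\beta$. It is valid for any risk curve, but a hump can stop it early. Even with $R$ known and an arbitrarily fine grid, it stops at

$$\lambda_\beta=\sup\{\lambda:R(\lambda)>\beta\},$$

where $\sup\emptyset=0$ and $A(0)=1$. We restrict attention to atomless scores, so that any loss comes from the hump and not from ties.

**Theorem 4** (Exact worst-case automation). *Let $T\ge2$ and $\beta\in(0,1)$. Consider round-wise calibrated predictors with atomless scores for which some threshold has $A=1$ and $R\le\beta$. The infimum of $A(\lambda_\beta)$ over these predictors is the common value $a_T(\beta)$ of the two sides of*

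$$\frac{\beta}{1-p^T}=\frac{(1-p)^T}{(1-p)^T+1-h_T(p)}\tag{4}$$

*at its unique solution $p\in(0,1)$. For fixed $T$, as $\beta\to0$,*

$$a_T(\beta)\sim(T-1)^{-1/T}(\beta/T)^{1-1/T}.$$

At a 5% budget, the search can end with about 16.5% automation when $T=2$, and about 5.5% when $T=4$. In both cases a lower threshold on the same score automates everything within budget. Anonymous (2027, Appendix K.1) measures a loss of at most 0.73 points from such a search on its benchmarks. Calibration of the score would not guarantee so small a loss.

### 4.2 Repeated sampling: the effect does not need revision

Call a predictor a *repeated sampler* if the pairs $(S_t,Z_t)$ are i.i.d. given the question. Assumption 1 then says that the verifier is calibrated over the population of questions. No round responds to an earlier one.

**Theorem 5** (Repeated sampling). *As $T\to\infty$, the supremum of $R(\lambda')-R(\lambda)$ over calibrated repeated samplers and thresholds $\lambda<\lambda'$ is*

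$$1-\big(12^{1/3}+o(1)\big)\Big(\frac{\ln T}{T}\Big)^{2/3}.$$

In the extremal population, most questions yield correct answers with good scores and, more rarely, wrong answers with better scores. The strict rule waits for the latter. Two small groups of questions keep the verifier calibrated. Independence given the question slows the approach to one from exponential to polynomial, but does not prevent it.

## 5 THE CALIBRATION THAT MAKES CAUTION SAFE

Put $C_t=\min\{M_{t-1},S_t\}$. The thresholds that act at round $t$ are exactly those in $(C_t,S_t]$. Assumption 1 conditions on the right endpoint of this interval and omits the left one.

**Theorem 6** (The capped running maximum).

*(i) For any predictor, let $\eta_t=\mathbb E\big|\mathbb E[Z_t\mid S_t,C_t]-S_t\big|$. The total upward variation of $R$ is at most $\sum_t\eta_t$. If every $\eta_t=0$, then $R$ is non-increasing and $R(\lambda)\le(1-\lambda)A(\lambda)$.*

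*(ii) Let $\phi_1,\dots,\phi_T$ be any summaries of the score history. Suppose two histories $x,y\in(0,1)^t$ have $x_t=y_t$ and $\phi_t(x)=\phi_t(y)$, but $C_t(x)<C_t(y)$. Suppose also that $C_t(x)$ is not an entry of $y$. Then some predictor satisfies $\mathbb E[Z_r\mid S_r,\phi_r(S_{1:r})]=S_r$ for every $r$ and has a positive rise.*

**Recent history is not a substitute.** Put $n=\lceil T/\ell\rceil$. Insert $\ell-1$ wrong answers with score 0 between consecutive rounds of an $n$-round backward chain, and pad the end in the same way. The result is calibrated given the last $\ell$ scores, and its risk curve is unchanged. So a rise approaching $1-(n+1)2^{-n}$ remains possible, which is at least $1/4$ whenever $\ell<T$.

The condition in part (i) can be met with one regression per round, fitted in order. The added feature is the running maximum of the *new* scores.

**Corollary 7** (Repair). *Given features $U_t$, define recursively*

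$$\tilde S_t=\Pr(Z_t=1\mid U_t,\tilde M_{t-1}),\qquad \tilde M_t=\max\{\tilde M_{t-1},\tilde S_t\},\qquad \tilde M_0=0.$$

*The resulting risk curve $\tilde R$ is non-increasing. If $U_t$ includes $(S_t,M_{t-1})$ for an original score, calibrated or not, then $R(\mu)\le\tilde R(\lambda)$ implies $\tilde A(\lambda)\ge A(\mu)/2$.*

Thus, at equal risk, the repaired score keeps at least half of the original automation. If the regressions are only estimated, Theorem 6(i) bounds the remaining upward variation by the sum of their $L^1$ errors.

## 6 RELATED WORK

The model and the possibility of a rise are from Anonymous (2027). Its bound on broken answers is in terms of risk and automation and does not use calibration. Angelopoulos (2026), Aldirawi et al. (2026) and Hegazy et al. (2026) choose thresholds under non-monotone losses. They take the risk curve as given, whereas we bound the curve itself.

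The closest result on calibration is Balsubramani (2026, Proposition 4.1). It gives a sequence calibrated at each step whose stop exceeds its nominal error, and it shows that the full-history posterior keeps that error. Wang et al. (2026, Proposition 3) also give the positive statement. Both concern a single threshold. Theorem 6(i) uses the same conditioning argument. CalexNet (2025) calibrates each exit of a cascade on the inputs that reach it, which is a fixed-threshold counterpart of our repair. Conditioning on the events that a decision rule selects is also the idea behind multicalibration (Hébert-Johnson et al., 2018). Stroebl et al. (2024) and Khalaf et al. (2025) show that heavier selection against an imperfect verifier can stop helping or do harm. We know of no earlier bound on the rise of stopping risk under round-wise calibration.

Three techniques have precedents. The one-level backward chain is essentially the strategy for hats on a line of Paterson & Stinson (2010). Lemma 8 is in the style of Burkholder's method for sharp inequalities (Osękowski, 2012), although there is no martingale here. The factor two in Corollary 7 follows the uniform-price argument in budgeted procurement (see Anari et al., 2014).

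## 7 CONCLUSION

Perfect calibration at every round limits the harm that caution can do by an exact amount, given by the broken answers in a sequence of fair coin flips. The protection against a single rise vanishes exponentially fast in the number of rounds. Per-round reliability diagrams therefore cannot justify treating a higher threshold as a safer one. Calibration given the running maximum can.

**Limitations.** These are worst-case population results, and we do not claim that current models approach them. Theorem 5 is asymptotic, and Theorem 6(ii) excludes exact ties. The repair makes the risk curve monotone but does not make each trajectory's loss monotone, and it does not replace finite-sample certification.

## REFERENCES

T. Aldirawi, Y. Li, and W. Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*, 2014.

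A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *The Annals of Applied Statistics*, 19(2):1641–1662, 2025.

Anonymous. When more caution can make LLMs less safe: Risk control for iterative reasoning. Under review at ICLR, 2027.

A. Balsubramani. Judging chains of thought before they end. arXiv:2612.06454, 2026.

CalexNet: Soft cascade-aligned training and calibration for lightweight early-exit branches. arXiv:2509.08318, 2025.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

M. Hegazy, M. I. Jordan, and A. Dieuleveut. Valid stopping in adaptive generator–verifier loops. arXiv:2610.06432, 2026.

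H. Khalaf et al. Inference-time reward hacking in large language models. arXiv:2506.19248, 2025.

A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

M. B. Paterson and D. R. Stinson. Yet another hat game. *The Electronic Journal of Combinatorics*, 17:R86, 2010.

B. Stroebl, S. Kapoor, and A. Narayanan. Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. arXiv:2411.17501, 2024.

Q. Wang, W. Wen, H. Ye, J. Ke, Y. Wang, R. Krishnamoorthi, H. Li, Y. Chen, and Q. Qian. Probability-guided reasoning: A new elastic test-time reasoning paradigm. arXiv:2612.29759, 2026.

## A PROOFS FOR SECTION 3

### A.1 A potential on the running maximum

For a step function $\chi$ on $[0,1]$ with $\chi(0)=0$, put

$$X_\chi=\sum_{t=1}^TE_t\big(\chi(M_{t-1})-\chi(M_t)\big).$$

Since $L(\lambda)=\sum_tE_t\mathbf 1[M_{t-1}<\lambda\le M_t]$, we have

$$X_\chi=\sum_{i=1}^k\big(L(\lambda_i')-L(\lambda_i)\big)\quad\text{when }\chi\text{ is the indicator of }\bigcup_i[\lambda_i,\lambda_i').\tag{5}$$

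Likewise $X_\chi=L(p)$ when $\chi=-\mathbf 1_{[p,1]}$. Write $\mathsf Df(s)=\sup_{y\le s}f(y)-f(s)\ge0$ for the drawdown of a function $f$.

**Lemma 8** (Potential bound). *Let Assumption 1 hold. Let $\Phi_1,\dots,\Phi_T$ be step functions on $[0,1]$, and put $\Delta_t=\Phi_t-\Phi_{t-1}$. Suppose that, for all $s$ and all $2\le t\le T$:*

*(a) $\Phi_1(s)\ge-(1-s)\chi(s)$;*

*(b) $\Delta_t$ is non-decreasing;*

*(c) $\Delta_t(s)\ge s\,\mathsf D\Phi_{t-1}(s)+(1-s)\,\mathsf D(\Phi_{t-1}+\chi)(s)$.*

*Then $\mathbb EX_\chi\le\mathbb E\Phi_T(M_T)$.*

*Proof.* By calibration and (a), the first term of $X_\chi$ has mean $-\mathbb E[(1-S_1)\chi(S_1)]\le\mathbb E\Phi_1(M_1)$. For $t\ge2$ and $e\in\{0,1\}$ write $\Psi_e=\Phi_{t-1}+e\chi$. Then

$$\begin{aligned}&E_t\big(\chi(M_{t-1})-\chi(M_t)\big)+\Phi_{t-1}(M_{t-1})-\Phi_t(M_t)\\&\qquad=\Psi_{E_t}(M_{t-1})-\Psi_{E_t}(M_t)-\Delta_t(M_t)\\&\qquad\le\mathsf D\Psi_{E_t}(S_t)-\Delta_t(S_t).\end{aligned}$$

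For the inequality, note first that $\Delta_t(M_t)\ge\Delta_t(S_t)$ by (b). If $S_t\le M_{t-1}$, the difference of the two $\Psi$ terms is zero. Otherwise $M_{t-1}<M_t=S_t$, and it is at most the drawdown at $S_t$.

The last line depends only on $(S_t,E_t)$. By calibration and (c), its conditional mean given $S_t$ is non-positive. Taking expectations and summing over $t$ proves the claim. □

### A.2 Proof of Theorem 1: the upper bound

*Coin identities.* Put $N_0=0$ and $w_t(i)=\Pr(N_t<i)$ for $t,i\ge0$. This is non-increasing in $t$ and non-decreasing in $i$. For $t\ge1$,

$$\nu_t(i)-\nu_t(i-1)=1-w_t(i)\quad(i\ge1),\qquad \nu_{t+1}(i)-\nu_t(i)=\tfrac14w_{t-1}(i)\quad(i\ge0).\tag{6}$$

The first identity is immediate. For the second, $\min\{i,N\}$ increases at flip $t+1$ exactly when flip $t$ is right, flip $t+1$ is wrong, and $N_{t-1}<i$. These three events are independent.

Now place a wrong flip before the sequence, and let $K_t$ count the changes of outcome up to flip $t$. Then $K_t\sim\mathrm{Bin}(t,1/2)$ and $N_t=\lfloor K_t/2\rfloor$. Hence $\Pr(N_T=j)=2^{-T}\binom{T+1}{2j+1}$. This gives the formula in (1) and $\nu_T(1)=1-(T+1)2^{-T}$. Also $\nu_T(k)\le\mathbb EN_T=(T-1)/4$, with equality for $k\ge\lfloor T/2\rfloor$.

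For $i,t\ge1$ the same representation gives

$$\frac{w_t(i)}{w_{t-1}(i)}=1-\frac12\,\frac{\binom{t-1}{2i-1}}{\sum_{j\le2i-1}\binom{t-1}{j}}.\tag{7}$$

This ratio is non-increasing in $t$. It equals 1 while $t<2i$, and for $j\le d$ the ratio $\binom nj/\binom nd$ is non-increasing in $n\ge d$.

*The potential.* Let $I_i=[\lambda_i,\lambda_i')$. Let $G_0=[0,\lambda_1)$, $G_i=[\lambda_i',\lambda_{i+1})$ for $0<i<k$, and $G_k=[\lambda_k',1]$. Some $G_i$ may be empty. Take $\chi$ as in (5). For $1\le i\le k$ and $t\ge1$ put

$$\varepsilon_i=1-\lambda_i',\qquad m_t(i)=\min\Big\{w_t(i),\frac{w_{t-1}(i)}{4\varepsilon_i}\Big\},\qquad g_t(i)=w_t(i)-m_t(i).$$

Both $m_t(i)$ and $g_t(i)$ are non-negative. The first is non-increasing in $t$. It is non-decreasing in $i$, because $\varepsilon_i$ decreases in $i$. The second is non-increasing in $t$ by (7), because

$$g_t(i)=w_{t-1}(i)\Big(\frac{w_t(i)}{w_{t-1}(i)}-\frac1{4\varepsilon_i}\Big)^+.$$

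Define

$$\Phi_t=\nu_t(i)\ \text{ on }G_i,\qquad \Phi_t=\nu_t(i-1)-g_t(i)=\nu_t(i)+m_t(i)-1\ \text{ on }I_i.$$

The two expressions on $I_i$ agree by (6). We check the conditions of Lemma 8.

*Condition (a).* On $G_i$ both sides vanish. On $I_i$, the inequality $\varepsilon_i+1/(4\varepsilon_i)\ge1$ gives

$$\Phi_1(s)=-\Big(1-\frac1{4\varepsilon_i}\Big)^+\ge-\varepsilon_i\ge-(1-s).$$

*Condition (b).* By (6), $\Delta_t=\frac14w_{t-2}(i)$ on $G_i$. On $I_i$ the two expressions for $\Phi_t$ give

$$\Delta_t=\tfrac14w_{t-2}(i-1)+\big(g_{t-1}(i)-g_t(i)\big)=\tfrac14w_{t-2}(i)-\big(m_{t-1}(i)-m_t(i)\big).\tag{8}$$

Both bracketed differences are non-negative. So the value on $I_i$ lies between $\frac14w_{t-2}(i-1)$ and $\frac14w_{t-2}(i)$, and $\Delta_t$ is non-decreasing.

*Condition (c) on $G_i$.* For $i=0$ both sides vanish. For $i\ge1$, monotonicity of $\nu$ and $m$ in $i$ gives $\mathsf D\Phi_{t-1}=0$ and $\mathsf D(\Phi_{t-1}+\chi)=m_{t-1}(i)$. Since $1-s\le\varepsilon_i$, the right side of (c) is at most

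$$\varepsilon_im_{t-1}(i)\le\tfrac14w_{t-2}(i)=\Delta_t.$$

*Condition (c) on $I_i$.* The same monotonicity gives $\mathsf D\Phi_{t-1}\le g_{t-1}(i)$ and $\mathsf D(\Phi_{t-1}+\chi)=0$. Since $s<1-\varepsilon_i$, it suffices to prove $\Delta_t\ge(1-\varepsilon_i)g_{t-1}(i)$.

If $g_t(i)=0$, this follows from the first expression in (8). If $g_t(i)>0$, then also $g_{t-1}(i)>0$, so the minimum defining $m$ is attained by its second entry at both times. Dropping the index $i$, the second expression in (8) becomes

$$\Delta_t=\frac{w_{t-1}}{4\varepsilon}-(1-\varepsilon)m_{t-1}\ge(1-\varepsilon)(w_{t-1}-m_{t-1})=(1-\varepsilon)g_{t-1},$$

where we used $4\varepsilon(1-\varepsilon)\le1$.

Finally, $\Phi_T\le\nu_T(k)$ everywhere. Lemma 8 and (5) give (1). □

### A.3 The backward chain

The sequence $J_0\le J_1\le\dots\le J_T$ has steps of size zero or one. If $J_0<j\le J_T$, the first round with $J_t\ge j$ has $J_t=j$ and $J_{t-1}=j-1$. Therefore

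$$L(s_j)=b_j\quad\text{for }J_0<j\le J_T,\qquad L(s_j)=E_1\quad\text{for }1\le j\le J_0.\tag{9}$$

Call the targets *alternating* if $b_j=0$ for odd $j$ and $b_j=1$ for even $j$. For alternating targets,

$$E_1=1-b_{J_0}\quad\text{whenever }J_0\ge1.\tag{10}$$

Indeed, either $J_1=J_0$ and the target was missed, or $J_1=J_0+1$ and $E_1=b_{J_0+1}$.

**Proof of Theorem 1: sharpness.** Take $J_T=K=2k$, alternating targets, and all levels in $(1/2,1/2+\eta)$. Put $\lambda_i=s_{2i-1}$ and $\lambda_i'=s_{2i}$. The score is non-decreasing and ends at $s_{2k}$, so $A=1$ at every one of these thresholds.

By (9) and (10), $L(\lambda_i')-L(\lambda_i)$ equals 1 if $J_0<2i-1$ and equals 0 otherwise. The sum over $i$ is thus $\lfloor(2k-J_0)/2\rfloor$. Until the chain reaches level 0, it moves at each round with conditional probability within $\eta$ of $1/2$. As $\eta\to0$, the number of moves $2k-J_0$ therefore converges in law to $\min\{2k,K_T\}$. The sum of the rises tends to $\mathbb E\min\{k,\lfloor K_T/2\rfloor\}=\nu_T(k)$.

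To realise this on a binary task, draw an independent uniform label. Let the round-$t$ answer equal that label exactly when $Z_t=1$. □

**Proof of Corollary 2.** Draw the targets from $Q$. Then run the chain from $J_T=K$ with $s_0=0$ and $s_j=\lambda_j$. Until it reaches level 0, it moves with conditional probability at least $\kappa$ per round. So $\Pr(J_0>0)\le\Pr(\mathrm{Bin}(T,\kappa)<K)$. On $\{J_0=0\}$ the loss vector equals the target vector, by (9). □

### A.4 Proof of Theorem 3

Put $\varepsilon=1-p$ and $h_t=h_t(p)$. Then $h_0=h_1=1$ and $h_t=ph_{t-1}+\varepsilon^t$. Hence, for $t\ge2$,

$$h_{t-1}-\varepsilon^{t-1}=ph_{t-2},\qquad h_{t-1}-h_t=p\varepsilon h_{t-2}.$$

*Inequality (2).* Take $\chi=\mathbf 1_{[\lambda,p)}$, and define $\Phi_t$ by the first row below. The other rows follow from these identities.

| | $[0,\lambda)$ | $[\lambda,p)$ | $[p,1]$ |
|---|---|---|---|
| $\Phi_t$ | $0$ | $-\varepsilon^t$ | $1-h_t$ |
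| $\Delta_t$ | $0$ | $p\varepsilon^{t-1}$ | $p\varepsilon h_{t-2}$ |
| $\mathsf D\Phi_{t-1}$ | $0$ | $\varepsilon^{t-1}$ | $0$ |
| $\mathsf D(\Phi_{t-1}+\chi)$ | $0$ | $0$ | $ph_{t-2}$ |

Condition (b) holds because $h_{t-2}\ge\varepsilon^{t-2}$. Conditions (a) and (c) hold because $s<p$ in the middle column and $1-s\le\varepsilon$ in the last. The value $\mathbb E\Phi_T(M_T)$ is the right side of (2).

*Inequality (3).* Take $\chi=-\mathbf 1_{[p,1]}$ and $\Phi_t=(1-p^t)\mathbf 1_{[p,1]}$. Everything vanishes below $p$. On $[p,1]$ we have $\Phi_1=\varepsilon$, $\Delta_t=\varepsilon p^{t-1}$, $\mathsf D\Phi_{t-1}=0$ and $\mathsf D(\Phi_{t-1}+\chi)=p^{t-1}$. Lemma 8 applies and gives (3).

*Sharpness.* Use levels $(0,q,p)$ with $\lambda\le q<p$ and alternating targets. Start from $J_T=2,1,0$ with probabilities $A(p)$, $A(\lambda)-A(p)$ and $1-A(\lambda)$. This gives the prescribed automation rates. Now apply (9) and (10).

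- From level 2, $L(p)=1$ exactly when the chain moves at least once. This has probability $1-p^T$.
- From level 2, $L(\lambda)=1$ exactly when the chain moves once and only once. This has probability $\varepsilon\sum_{j=0}^{T-1}p^j(1-q)^{T-1-j}$, which tends to $h_T-p^T$ as $q\uparrow p$.
- From level 1, $L(p)=0$, and $L(\lambda)=1$ exactly when the chain never moves. This has probability $(1-q)^T$, which tends to $\varepsilon^T$.

From level 0 neither rule acts. So (3) is an equality, and (2) becomes one in the limit. The first two probabilities also give the example in Section 3.3. □

## B PROOFS FOR SECTIONS 4 AND 5

### B.1 Proof of Theorem 4

Let $f(p)$ be the right side of (4). The quantity $1-h_T(p)$ is a sum of probabilities of correctness patterns, each containing at least one right answer. So $(1-h_T(p))/(1-p)^T$ is a non-zero polynomial in $p/(1-p)$ with non-negative coefficients and no constant term. Hence $f$ decreases strictly from 1 to 0. The left side of (4) increases from $\beta$ to infinity. The two sides meet at a unique $p_0$, and

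$$a_T(\beta)=f(p_0)=\min_{0<p<1}\max\Big\{f(p),\frac\beta{1-p^T}\Big\}<1.$$

*Lower bound.* Let $\lambda$ satisfy $A(\lambda)=1$ and $R(\lambda)\le\beta$, and put $p=\lambda_\beta$. If $p\le\lambda$, then $A(p)=1$. Otherwise $\lambda<p$, and $p<1$ by (3). Atomless scores make $R$ continuous, so $R(p)=\beta\ge R(\lambda)$. Then (2) gives $A(p)\ge f(p)$, and (3) gives $A(p)\ge\beta/(1-p^T)$. Thus $A(p)\ge a_T(\beta)$.

*Sharpness.* Take $p$ slightly above $p_0$ and put $a=\beta/(1-p^T)$, so that $f(p)<a<1$. Use the chain of Appendix A.4 with $\lambda=q$, $A(q)=1$ and $A(p)=a$. It has $R(p)=\beta$. Since $a>f(p)$, the right side of (2) is positive, so $R(q)<\beta$ for $q$ close enough to $p$. Increase $a$ slightly to obtain $R(p)>\beta>R(q)$.

Before running the chain, add to all three levels an independent offset that is uniform on $[0,\eta]$. The scores are now atomless and remain calibrated. For small $\eta$, the thresholds $q$ and $p$ still separate the three levels, and both strict inequalities persist. Therefore $\lambda_\beta\ge p$ and $A(\lambda_\beta)\le a$. The value $a$ can be made arbitrarily close to $a_T(\beta)$.

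*Asymptotics.* As $\beta\to0$ we have $\varepsilon=1-p_0\to0$. Then $1-h_T(p_0)\sim(T-1)\varepsilon$ and $1-p_0^T\sim T\varepsilon$. So $a_T(\beta)\sim\varepsilon^{T-1}/(T-1)$ and $\beta\sim T\varepsilon^T/(T-1)$. Eliminating $\varepsilon$ gives the claim. □

### B.2 Proof of Theorem 5

Call a draw *high* if its score is at least $\lambda'$, and *middle* if its score lies in $[\lambda,\lambda')$. Put $\delta=1-R(\lambda')+R(\lambda)$ and $\rho=\ln T/T$. We must show that $\inf\delta\sim12^{1/3}\rho^{2/3}$.

*Lower bound on $\delta$.* Given the question, let $a,a',b,b'$ be the probabilities that one draw is, respectively, high and wrong, high and right, middle and right, and middle and wrong. Put $\sigma=a+a'+b+b'$. Calibration gives

$$\lambda'\,\mathbb Ea\le(1-\lambda')\mathbb Ea',\qquad(1-\lambda')\mathbb Eb\le\lambda'\,\mathbb Eb'.$$

Multiplying these and applying the arithmetic–geometric mean inequality,

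$$\mathbb Ea'+\mathbb Eb'\ge2\sqrt{\mathbb Ea\,\mathbb Eb}.\tag{11}$$

The strict rule makes no error if the first draw is high and right. It also makes none if no draw is high and wrong. The lenient rule errs if the first draw is middle and wrong. It also errs if the first draw to reach $\lambda$ is high and wrong, and these last two events are disjoint. With $0/0=0$, it follows that

$$\delta\ge\mathbb E(1-a)^T,\qquad \delta\ge\mathbb Ea'+\mathbb Eb'+\mathbb E\Big[\frac a\sigma\big(1-(1-\sigma)^T\big)\Big]\ge\mathbb E(a+a'+b').\tag{12}$$

Fix $0<c<2/3$ and put $\alpha=c\rho$. We may assume $\delta\le3\rho^{2/3}$, since $3>12^{1/3}$. All $o(1)$ terms below depend only on $c$ and $T$.

Let $H=\{a\ge\alpha\}$. The first inequality in (12) gives

$$\Pr(H^{\mathsf c})\le\delta(1-\alpha)^{-T}\le(3+o(1))\rho^{2/3}T^c=o(1).$$

Hence $\mathbb Ea\ge(1-o(1))\alpha$. On $H$ we have $(1-\sigma)^T\le T^{-c}$, and Cauchy–Schwarz gives $\mathbb E[\mathbf 1_H/\sigma]\ge\Pr(H)^2/\mathbb E\sigma$. So

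$$\delta\ge\mathbb Ea'+\mathbb Eb'+(1-o(1))\frac{\alpha}{\mathbb E\sigma}.\tag{13}$$

In particular $\mathbb E\sigma\ge(c/3-o(1))\rho^{1/3}$, which implies $\delta=o(\mathbb E\sigma)$. The last inequality in (12) then gives $\mathbb Eb\ge(1-o(1))\mathbb E\sigma$. Substituting (11) into (13),

$$\delta\ge(1-o(1))\Big(2\sqrt{\alpha\,\mathbb E\sigma}+\frac{\alpha}{\mathbb E\sigma}\Big)\ge(3-o(1))\,\alpha^{2/3}.$$

The last step is the arithmetic–geometric mean inequality for three terms. Now let $c\uparrow2/3$ and note that $3(2/3)^{2/3}=12^{1/3}$.

*Construction.* For large $T$, put $\alpha=\frac23\rho$ and $\omega=\alpha^{2/3}$. Use three kinds of question.

- With probability $\omega$, every draw is high and right.
- With probability $\omega$, every draw is wrong. It is high with probability $\alpha$ and middle otherwise.
- With probability $1-2\omega$, a draw is high and wrong with probability $\alpha$, and middle and right with probability $\alpha^{1/3}$. Otherwise it is wrong and has score 0.

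Give the high draws and the middle draws their respective population accuracies $\lambda'$ and $\lambda$ as scores. This enforces calibration. The two scores are correctly ordered, because $2\omega>\alpha$ and

$$\frac{\lambda'}{1-\lambda'}=\frac{\alpha^{-1/3}}{1-\omega}>\frac{(1-2\omega)\alpha^{-1/3}}{1-\alpha}=\frac\lambda{1-\lambda}.$$

We have $R(\lambda')=(1-\omega)(1-(1-\alpha)^T)$ and $R(\lambda)\le\omega+\alpha/\alpha^{1/3}=2\omega$. Therefore

$$\delta\le3\omega+T^{-2/3}=(12^{1/3}+o(1))\rho^{2/3}.\qquad\square$$

### B.3 Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6(i).** Let $\bar L(\lambda)=1-S_{\tau(\lambda)}$ if the rule acts, and $\bar L(\lambda)=0$ otherwise. Raising the threshold keeps the stopping round, moves it to a round with a higher score, or causes escalation. So $\bar L$ is non-increasing on every trajectory.

Take $\chi$ as in (5). We have $\chi(M_{t-1})-\chi(M_t)=\chi(C_t)-\chi(S_t)$, which is a function of $(S_t,C_t)$ of absolute value at most one. Replacing $E_t$ by $1-S_t$ in the $t$-th term of $X_\chi$ therefore changes its mean by at most $\eta_t$. After all the replacements, the sum equals $\sum_i(\bar L(\lambda_i')-\bar L(\lambda_i))\le0$. This proves the bound on the upward variation.

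If every $\eta_t=0$, use $\{\tau(\lambda)=t\}=\{C_t<\lambda\le S_t\}$ to get $R(\lambda)=\mathbb E\bar L(\lambda)\le(1-\lambda)A(\lambda)$. □

**Proof of Theorem 6(ii).** Put $s=x_t=y_t$ and $\lambda=C_t(x)$. Since $\lambda<C_t(y)\le s$, we have $t\ge2$ and $\lambda=\max_{r<t}x_r\in(0,s)$. Extend both histories to length $T$ by repeating $s$.

Give history $x$ probability $1-s$ and make it wrong at round $t$. Give history $y$ probability $s$ and make it right at round $t$. At every other round $r$, draw $Z_r$ from a fresh coin with success probability $S_r$. Those rounds are calibrated given the whole score history. At round $t$ the score and the summary are constant and the accuracy is $s$, so that round is calibrated too.

Let $\lambda'\le s$ be the smallest entry of $y$ that exceeds $\lambda$. No entry of $y$ lies in $[\lambda,\lambda')$, so both thresholds stop at the same round on $y$. On $x$, the conditional error probability goes from $1-\lambda$ to 1. The rise is $(1-s)\lambda>0$. □

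**Proof of Corollary 7.** The pair $(\tilde S_t,\min\{\tilde M_{t-1},\tilde S_t\})$ is a function of $(U_t,\tilde M_{t-1})$. By the tower property, every $\eta_t$ vanishes for the new score. Theorem 6(i) shows that $\tilde R$ is non-increasing and that $\tilde R(\lambda)\le(1-\lambda)\tilde A(\lambda)$.

If $U_t$ includes $(S_t,M_{t-1})$, it determines the event $\{\tau(\mu)=t\}$ for the original score. Hence

$$\begin{aligned}R(\mu)&=\sum_t\mathbb E\big[(1-\tilde S_t)\mathbf 1[\tau(\mu)=t]\big]\\&\ge(1-\lambda)\Pr\big(\tau(\mu)\le T,\ \tilde M_T<\lambda\big)\\&\ge(1-\lambda)\big(A(\mu)-\tilde A(\lambda)\big).\end{aligned}$$

Combining this with $R(\mu)\le\tilde R(\lambda)\le(1-\lambda)\tilde A(\lambda)$ gives $A(\mu)\le2\tilde A(\lambda)$. □
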